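# Packing versus Covering Binary Fingerprint Vectors: The Limits of the Clique Bound for Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary Vector Clustering with radius $k$ (kBVC) asks for the fewest Hamming balls of radius $k$ that cover a given set of binary vectors. The exact algorithm of Cai, Heydari and Lin bounds this number from below by the size of a *clique*, a set of given vectors no two of which fit in one cluster. We show how far a bound of this kind can be improved. For every fixed $k$, we construct instances that have no clique larger than $\nu$ and yet need $\Omega(\nu\log^k\nu/(\log\log\nu)^2)$ clusters. The exponent $k$ is optimal: a two-pass greedy procedure finds a clique of some size $h$ such that $O(h\log^k(2h))$ clusters suffice, whatever the number and the length of the vectors. The constrained problem, in which the centers must be given vectors, behaves differently. For radius one, instances with no clique larger than $\rho$ need $\Theta(\rho^{3/2})$ clusters in the worst case. For larger radii there is no bound in terms of $\rho$.

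**Keywords:** fingerprint clustering, Hamming balls, packing and covering, $(p,q)$-theorem, domination, A* search, evaluation function

## 1. Introduction

Oligonucleotide fingerprinting describes a DNA clone by its hybridization intensities against a list of probes. After thresholding, each clone becomes a binary vector, and clones of one type should give vectors that nearly agree. Cai et al. (2005) formulated the resulting classification task as kBVC. The input is a set of $n$ binary vectors of length $L$. They must be divided into the fewest clusters such that each cluster lies within Hamming distance $k$ of a *representative fingerprint vector* (RFV). In the constrained version, kCBVC, the RFVs must be input vectors.

Cai et al. proved both problems NP-hard, noted an $O(k\log L)$-approximation, and gave an A* algorithm for 1BVC, remarking that it extends to larger $k$ and to kCBVC. Such a search depends on its evaluation function, a lower bound on the number of clusters still needed. Theirs joins two vectors when they cannot share a cluster and greedily finds a clique in the resulting graph. One could replace the greedy step by a better one, or even by an exact maximum clique computation. We ask how accurate the bound can then become.

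This is a question about packing and piercing. Place a ball of radius $k$ around each input vector. A clique is a family of pairwise disjoint balls, and the RFVs of a clustering pierce all the balls. General conditions under which piercing numbers are bounded in terms of packing numbers were given by Ding et al. (1994), and for balls in graphs by Bousquet and Thomassé (2015). The closest earlier result is the $(p,q)$-theorem for Hamming balls of Alon et al. (2024). It implies that the kBVC optimum is bounded by a function of $k$ and the maximum clique size $\nu$, independently of $n$ and $L$. For fixed $k$, we know of no earlier bound that is nearly linear in $\nu$, and of no earlier example that rules out a linear bound.

For 1CBVC, the optimum and the maximum clique size are the domination number and the 2-packing number of an induced subgraph of the hypercube. These two parameters have been compared in many graph classes; see Bonamy et al. (2025) for an overview. Their ratio is unbounded for products of two complete graphs (Burger et al., 2009), and even for graphs of bounded degeneracy (Dvořák, 2019; Bonamy et al., 2025).

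We show that, for every fixed $k$, the largest kBVC optimum among instances with maximum clique size at most $\nu$ lies between
$$\Omega\left(\frac{\nu\log^k\nu}{(\log\log\nu)^2}\right)\qquad\text{and}\qquad O(\nu\log^k\nu).$$
The examples are given in Section 2.1. They also show that on vectors of length $L$ the best clique can miss the optimum by a factor $\Omega(L^k/\log^2L)$. For 1CBVC we determine the worst case up to a constant factor: it is $\Theta(\rho^{3/2})$ for maximum clique size at most $\rho$ (Section 2.2). The upper bound for kBVC is attained by a new polynomial-time evaluation function (Section 2.3). Our kBVC bounds are explicit in $k$ and extend to clusters of any radius from $k$ to $2k-1$. The factor $(\log\log\nu)^2$ between them remains open (Section 3).

## 2. Theoretical study: Lower bounds and evaluation functions

Write $d$ for the Hamming distance, $\log$ for the binary logarithm, and $e_i$ for the $i$th unit vector. For $X\subseteq\{0,1\}^L$, let $\tau_r(X)$ be the least number of balls of radius $r$ that cover $X$. Thus $\tau_k(X)$ is the kBVC optimum.

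Two vectors fit in a ball of radius $k$ exactly when their distance is at most $2k$. A *clique* for kBVC is therefore a set with all pairwise distances greater than $2k$. Let $\nu_k(X)$ be the largest size of a clique in $X$, and for an integer $\nu\ge1$ put
$$f_{k,r}(\nu)=\sup\{\tau_r(X):\nu_k(X)\le\nu\},\qquad \Lambda(\nu)=2+\frac{\log\nu}{k}.$$
The supremum ranges over all lengths $L$.

The balls of radius $2k$ around a maximal clique cover $X$, so we assume throughout that $k$ and $r$ are integers with $1\le k\le r\le 2k-1$. The main case is $r=k$. We do not optimize constants.

### 2.1. *The clique bound for kBVC loses a polylogarithmic factor*

**Theorem 2.1.**

(a) *Let $L\ge100k$ and $\ell=L/k$. There is a nonempty $X\subseteq\{0,1\}^L$ with*
$$\tau_r(X)\ge\frac{\ell^{2k-r}}{6000^k(\ln\ell)^2}\,\nu_k(X).$$

(b) *For every $\nu\ge1$, with $\Lambda=\Lambda(\nu)$,*
$$f_{k,r}(\nu)\ge\frac{\Lambda^{2k-r}}{24000^k(\ln\Lambda)^2}\,\nu.$$

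The whole cube is not a suitable example, because error-correcting codes are large cliques in it. We take a random subset that is dense enough to remain hard to cover, but too sparse to contain a large code.

Random sparsification combined with a count of independent sets is a known technique; compare Alon and Rödl (2005) and, most closely, the treatment of Sidon sets by Kohayakawa et al. (2015). The count uses the method of Kleitman and Winston (1982), which Balogh et al. (2016) applied to codes.

Assume $L\ge100k$, and set
$$N=2^L,\qquad M=\frac{N}{\ell^{2k}},\qquad s=k\ln\ell,\qquad R=2\Big(\frac{48}{\ell}\Big)^kN.$$
Since $\ell\ge100$, we have $s\ge4k$ and $N\ge2(e\ell)^{2k}$. In particular $M\ge1$.

**Lemma 2.2.** *Every $C\subseteq\{0,1\}^L$ with $|C|\ge R$ contains a vector that is at distance exactly $2k$ from at least $|C|/(2\cdot4^kM)$ members of $C$.*

**Proof:** Let $A_i$ be the $N\times N$ zero-one matrix that indicates distance exactly $i$. Counting neighbors gives
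$$A_1A_i=(i+1)A_{i+1}+(L-i+1)A_{i-1}.$$
Hence $i!\,A_i=H_i(A_1)$, where the scaled Krawtchouk polynomials $H_i$ are defined by
$$H_0=1,\qquad H_1=\theta,\qquad H_{i+1}=\theta H_i-i(L-i+1)H_{i-1}.$$

Put $b=\sqrt{2kL}$, so that $0\le i(L-i+1)\le b^2$ for $1\le i\le2k$. If $\theta\ge2b$, induction gives $H_{i+1}(\theta)\ge bH_i(\theta)>0$ for $i<2k$. As $H_{2k}$ is even, it is positive whenever $|\theta|\ge2b$. If $|\theta|\le2b$, induction gives $|H_i(\theta)|\le(\sqrt6\,b)^i$ for $i\le 2k$, because $2\sqrt6+1\le6$. Thus $H_{2k}(\theta)\ge-(12kL)^k$ for all real $\theta$.

The row sum of $A_{2k}$ is $U=\binom{L}{2k}\ge(L/2)^{2k}/(2k)!$. Every eigenvalue of $A_{2k}$ is therefore at least
$$-\frac{(12kL)^k}{(2k)!}\ge-\Big(\frac{48}{\ell}\Big)^kU.$$
Split the indicator vector of $C$ into its constant part and the part orthogonal to the constants. This gives
$$\mathbf 1_C^{T}A_{2k}\mathbf 1_C\ge\frac{U|C|^2}{N}-\Big(\frac{48}{\ell}\Big)^kU|C|\ge\frac{U|C|^2}{2N}.$$
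Finally, $U\ge(L/2k)^{2k}=N/(4^kM)$. Averaging over $C$ proves the lemma. □

**Lemma 2.3.** *Let $q=\lceil2s4^kM\rceil$. For every integer $u\ge1$, the cube $\{0,1\}^L$ contains at most $(eN/q)^q(eR/u)^u$ cliques of size $q+u$.*

**Proof:** Given such a clique $I$, start with $C=\{0,1\}^L$. Repeatedly examine the vector $x\in C$ that has the most members of $C$ at distance exactly $2k$, breaking ties by a fixed order. If $x\notin I$, delete $x$ from $C$. If $x\in I$, *select* $x$ and delete it together with all vectors at distance $2k$ from it. Stop after $q$ selections.

A member of $I$ leaves $C$ only by being selected. So the process does make $q$ selections, and the other $u$ members of $I$ lie in the final $C$.

While $|C|\ge R$, each selection deletes at least a fraction $1/(2\cdot4^kM)$ of $C$, by Lemma 2.2. Since
$$N\exp\big(-q/(2\cdot4^kM)\big)\le Ne^{-s}=N\ell^{-k}\le R,$$
the final $C$ has at most $R$ members. The run can be reconstructed from the set of selected vectors alone. The number of cliques is therefore at most $\binom Nq\binom{\lfloor R\rfloor}{u}$, which is at most the stated bound. □

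**Proof of Theorem 2.1:** (a) Let $V=(e\ell)^k=e^{k+s}$. Put each vector of the cube in $X$ independently with probability $p=4s/V<1$.

We first show that $X$ is hard to cover. A ball of radius $r$ has at most $(eL/r)^r\le(e\ell)^r$ vectors. Let $t=\lfloor N/(2(e\ell)^r)\rfloor$, so that $1\le t\le N/(2V)$. Any $t$ balls of radius $r$ leave at least $N/2$ vectors of the cube uncovered. The function $x\mapsto(eN/x)^x$ increases on $(0,N]$, and $\ln(2eV)\le2s$. Therefore
$$\Pr[\tau_r(X)\le t]\le\binom Nt e^{-pN/2}\le(2eV)^{N/(2V)}e^{-2sN/V}\le e^{-sN/V}<\frac12.$$

We next show that $X$ has no large clique. Take $q$ from Lemma 2.3 and $u=\lceil20s^2\,18^kM\rceil$. Then
$$\frac{epN}{q}\le2e\Big(\frac{\ell}{4e}\Big)^k\le e^s,\qquad \frac{epR}{u}\le\frac{8es(48/e)^kM}{20s^2\,18^kM}\le\frac1e.$$
Also $sq\le3s^24^kM\le u/2$. By Lemma 2.3, the expected number of cliques of size $q+u$ in $X$ is at most
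$$\Big(\frac{epN}{q}\Big)^q\Big(\frac{epR}{u}\Big)^u\le e^{sq-u}\le e^{-u/2}<\frac12.$$

Hence some $X$ satisfies both
$$\tau_r(X)>\frac{N}{2(e\ell)^r}\ge\frac{M\ell^{2k-r}}{2e^{2k}}\qquad\text{and}\qquad\nu_k(X)<q+u\le21s^2\,18^kM.$$
The ratio of these bounds is $\ell^{2k-r}/\big(42k^2(18e^2)^k(\ln\ell)^2\big)$. Since $42k^2\le42^k$ and $42\cdot18e^2<6000$, part (a) follows.

(b) If $\Lambda<103$, the claimed bound is less than $\nu$, and $\nu$ vectors at pairwise distance more than $4k$ prove it.

Otherwise let $L=\lfloor\log\nu\rfloor$. Then $\Lambda-3\le\ell\le\Lambda$, so $\ell\ge100$ and $\ell\ge\Lambda/2$. Take $X$ from part (a). Since $\nu_k(X)\le2^L\le\nu$, the integer $g=\lfloor\nu/\nu_k(X)\rfloor$ is at least $\nu/(2\nu_k(X))$.

Form $g$ copies of $X$ by appending $g$ suffixes at pairwise distance more than $4k$. Their union has maximum clique size $g\nu_k(X)\le\nu$. A ball of radius $r$ meets at most one copy, and a cover of a copy projects to a cover of $X$. The union therefore needs at least
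$$g\,\tau_r(X)\ge\frac{\nu}{2}\cdot\frac{(\Lambda/2)^{2k-r}}{6000^k(\ln\Lambda)^2}$$
balls. As $2k-r\le k$, this proves (b). □

### 2.2. *The clique bound for kCBVC loses much more*

Let $\gamma_k(X)$ be the kCBVC optimum. In this subsection a *clique* is a subset of $X$ no two members of which lie in a ball of radius $k$ centered in $X$. Let $\rho_k(X)$ be the largest size of such a set. This is the stronger clique bound available for the constrained problem, since $\nu_k(X)\le\rho_k(X)\le\gamma_k(X)$.

For $k\ge2$ it gives no guarantee, because the example of Burger et al. (2009) can be realized by binary vectors. Take the vectors $e_i+e_{m+j}$ for $1\le i,j\le m$, and replace each coordinate by $\lfloor k/2\rfloor$ copies of itself. Two distinct vectors are at distance $2\lfloor k/2\rfloor\le k$ if they share $i$ or $j$. Otherwise they are at distance $4\lfloor k/2\rfloor>k$. The vector indexed by $(i,j')$ represents both $(i,j)$ and $(i',j')$, so $\rho_k=1$. Fewer than $m$ RFVs leave some $i$ and some $j$ unused, so $\gamma_k\ge m$.

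For $k=1$ there is a guarantee, and we determine its order.

**Theorem 2.4.**

(a) *For every integer $\rho\ge1$ there is a set $X$ of binary vectors with $\rho_1(X)\le\rho$ and $\gamma_1(X)\ge\frac14\lfloor\sqrt\rho\rfloor^3$.*

(b) *Every nonempty set $X$ of binary vectors with $\rho_1(X)=\rho$ satisfies $\gamma_1(X)\le204\,\rho\lceil\sqrt\rho\,\rceil$.*

The example in (a) is related to one of Bonamy et al. (2025), who join a single vertex to all subdivision vertices of a subdivided complete graph. The hypercube has no room for such a vertex. We instead let many subdivided complete graphs share their dominating vertices.

**Proof:** (a) Let $m=\lfloor\sqrt\rho\rfloor$ and $t=\binom{m+1}{2}$. Let $X$ consist of the vectors
$$e_i+e_{m+v},\qquad e_i+e_j+e_{m+v},\qquad e_i+e_j,$$
where $1\le i,j\le m$, $i\ne j$ and $1\le v\le t$.

For fixed $v$, any two vectors of the first kind have a common neighbor of the second kind. For fixed $\{i,j\}$, all vectors of the second and third kinds are represented by $e_i+e_j$. Hence $\rho_1(X)\le t+\binom m2=m^2$. Each member of $X$ represents at most two of the $mt$ vectors of the first kind. So $\gamma_1(X)\ge mt/2\ge m^3/4$.

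(b) Let $G$ be the subgraph of the hypercube induced by $X$, and let $w=\lceil\sqrt\rho\,\rceil$. We must dominate $G$ by $204\rho w$ vertices. For any vector $z$ of the cube, let $\Gamma(z)$ be the set of vectors at distance exactly one from $z$. For distinct $z,z'$ we have $|\Gamma(z)\cap\Gamma(z')|\le2$.

*Step 1: each set $X\cap\Gamma(z)$ is dominated by at most $2\rho$ members of $X$.*

This is clear if $z\in X$. Otherwise translate so that $z=0$. Form a graph on $\{i:e_i\in X\}$ by joining $i$ and $j$ when $e_i+e_j\in X$, and take a maximal matching.

The vectors $e_i+e_j$ of the matching are at pairwise distance four, so there are at most $\rho$ of them. They dominate the matched vectors $e_i$. For two unmatched vectors $e_i,e_j$, neither of the common neighbors $0$ and $e_i+e_j$ is in $X$. The unmatched vectors thus form a clique, so there are at most $\rho$ of them, and they dominate themselves.

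*Step 2: the vertices of degree less than $200w$ in $G$ are dominated by at most $200\rho w$ members of $X$.*

Take a maximal clique among these vertices. The union of the closed neighborhoods of its members has size at most $200\rho w$. By maximality, this union meets the closed neighborhood of every vertex of degree less than $200w$.

It remains to dominate the vertices of degree at least $200w$. Split them by the parity of their Hamming weight, and let $H$ be either class. Choose $Y\subseteq H$ maximal under inclusion subject to
$$|Y|\le2\rho\qquad\text{and}\qquad|Y\cap\Gamma(z)|\le4w\ \text{ for all }z.$$

*Step 3: $|Y|<2\rho$.*

Suppose that $|Y|=2\rho$. Let $\Delta$ be the average number of members of $Y$ at distance two from a member of $Y$. Count the triples $(x,y,y')\in Y^3$ with $d(x,y)=d(x,y')=2$. By convexity there are at least $|Y|\Delta^2$. They fall into three kinds.

- If $y=y'$, there are $|Y|\Delta$ triples in all.
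- If $d(y,y')=2$, then $x$ is adjacent to one of the two common neighbors of $y$ and $y'$ in the cube. This leaves at most $8w$ choices of $x$ for each of the $|Y|\Delta$ ordered pairs.
- If $d(y,y')=4$, there are at most six choices of $x$.

Hence $\Delta^2\le9w\Delta+6|Y|\le9w\Delta+12w^2$, which gives $\Delta\le11w$.

Now let each $y\in Y$ independently move to a uniformly random neighbor in $G$. It flips any given coordinate with probability at most $1/(200w)$. Call a pair of distinct members of $Y$ *bad* if their new positions are at distance at most two.

A pair at distance two is bad only if both flip the same coordinate, or one flips a coordinate in which they differ. This has probability at most $5/(200w)$. A pair at distance four is bad only if both flip coordinates in which they differ. This has probability at most $16/(200w)^2$. By parity, no other pair can be bad. The expected number of bad pairs is thus at most
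$$\frac{11w|Y|}{2}\cdot\frac5{200w}+\frac{|Y|^2}{2}\cdot\frac{16}{(200w)^2}<\frac{|Y|}4.$$

Fix an outcome with fewer than $|Y|/4$ bad pairs, and discard one member of each. The remaining new positions are more than $\rho$ members of $X$ at pairwise distance greater than two. They form a clique, a contradiction.

*Step 4: $H$ is dominated by at most $2\rho w$ members of $X$.*

Call $z$ *full* if $|Y\cap\Gamma(z)|=4w$. If there were $w$ full vectors, we would have $|Y|\ge4w^2-2\binom w2>2\rho$. So at most $w-1$ vectors are full. By Step 3 and maximality, every member of $H\setminus Y$ lies in $\Gamma(z)$ for some full $z$. By Step 1, $H$ is dominated by at most $|Y|+2\rho(w-1)\le2\rho w$ members of $X$.

Adding Step 2 and the two parity classes gives $204\rho w$. □

### 2.3. *A nearly optimal evaluation function*

We return to kBVC and its cliques. A *greedy pass* scans $X$ in some order and keeps each vector that is at distance more than $2k$ from all vectors kept so far. It produces a maximal clique.

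The order matters. Cai et al. (2005) scan by non-decreasing degree in the graph of incompatible pairs. For $k=1$, take the zero vector together with the incidence vectors of the edges of a cycle of length $2m$, where $m\ge2$. The zero vector is the only isolated vertex of that graph, so it is scanned first and the pass returns a clique of size one. A perfect matching of the cycle, however, is a clique of size $m$.

Our evaluation function uses the result of a first pass to order a second one (Figure 1). The exponential weights are in the spirit of the weighted majority algorithm (Littlestone and Warmuth, 1994).

```
function Evaluate(X)
    P := greedy pass over X in any order
    for each x in X do
        F(x) := sum over z in P of 2^(-d(x,z))
    Q := greedy pass over X in non-decreasing order of F
    return max(|P|, |Q|)
```

*Figure 1.* The two-pass evaluation function for kBVC.

**Theorem 2.5.** *For every nonempty $X\subseteq\{0,1\}^L$, the function in Figure 1 runs in time polynomial in $|X|$ and $L$. Its value $h$ satisfies $h\le\nu_k(X)\le\tau_k(X)$ and*
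$$\tau_r(X)\le44^k\,\Lambda(h)^{2k-r}\,h.$$

**Proof:** The numbers $2^LF(x)$ are integers with $O(L)$ bits, so the running time is polynomial. Both $P$ and $Q$ are cliques, so $h\le\nu_k(X)$.

Put $\Lambda=\Lambda(h)$ and $j=2k-r$. By the definition of the second pass, $X$ is covered by the sets
$$Y_x=\{y\in X:d(x,y)\le2k,\ F(y)\ge F(x)\},\qquad x\in Q.$$
It suffices to cover each $Y_x$ by at most $44^k\Lambda^j$ balls of radius $r$.

Fix $x$. Choose $z\in P$ at random with probability $2^{-d(x,z)}/F(x)$, and let $D$ be the set of positions where $z$ differs from $x$. Call a set $A$ of positions *popular* if $|A|\le j$ and $\Pr[A\subseteq D]\ge16^{-k}$. Our centers are the vectors obtained from $x$ by flipping a popular set.

We first show that these centers cover $Y_x$. Let $y\in Y_x$ differ from $x$ on the set $S$, where $|S|\le2k$. Then
$$d(y,z)=|D|+|S|-2|S\cap D|,\tag{1}$$
and consequently
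$$1\le\frac{F(y)}{F(x)}=\mathbb E\,2^{2|S\cap D|-|S|}\le\frac12+4^k\Pr\big[|S\cap D|\ge|S|/2\big].$$
The last probability is therefore at least $4^{-k}/2$. The set $S$ has at most $\binom{2k}{k}\le4^k/2$ subsets of size $\lceil|S|/2\rceil$. One of them, say $A$, satisfies $\Pr[A\subseteq D]\ge16^{-k}$.

If $|A|>j$, replace $A$ by any subset of size $j$. Now $A$ is popular, and the distance from its center to $y$ is
$$|S\setminus A|\le\max(k,2k-j)=r.$$

We next count the popular sets. Since $P$ is a maximal clique, some member of $P$ is within distance $2k$ of $x$. Thus $F(x)\ge4^{-k}$, and
$$\mathbb E\,2^{|D|}=\frac{|P|}{F(x)}\le4^kh=2^{k\Lambda}.$$
The number $\alpha=1/(\Lambda\ln2)$ is less than one, so Jensen's inequality gives
$$\mathbb E\,e^{|D|/\Lambda}=\mathbb E\big(2^{|D|}\big)^\alpha\le2^{k\Lambda\alpha}=e^k.$$
It follows that
$$\sum_{|A|\le j}\Pr[A\subseteq D]\le\Lambda^j\,\mathbb E\sum_{A\subseteq D}\Lambda^{-|A|}=\Lambda^j\,\mathbb E\Big(1+\frac1\Lambda\Big)^{|D|}\le e^k\Lambda^j.$$
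Each popular set contributes at least $16^{-k}$ to the left side. So there are at most $(16e)^k\Lambda^j\le44^k\Lambda^j$ popular sets. □

Since $\Lambda$ is increasing, Theorems 2.1 and 2.5 combine to give the following.

**Corollary 2.6.** *For all $1\le k\le r\le2k-1$ and $\nu\ge1$, with $\Lambda=2+(\log\nu)/k$,*
$$\frac{\Lambda^{2k-r}}{24000^k(\ln\Lambda)^2}\le\frac{f_{k,r}(\nu)}{\nu}\le44^k\Lambda^{2k-r}.$$
*In particular, for fixed $k$ and $r$, we have $f_{k,r}(\nu)=\nu(\log\nu)^{2k-r+o(1)}$ as $\nu\to\infty$.*

The same exponent holds over any fixed alphabet of size $a\ge2$, a setting also covered by Alon et al. (2024). The binary examples remain valid, since replacing a non-binary letter of a center by $0$ does not increase its distance to any binary vector. In the proof of Theorem 2.5, equation (1) becomes a lower bound on $d(y,z)$, which is the direction needed. For each popular $A$ we then take all ways of changing the letters of $x$ on $A$. This multiplies the upper bound by at most $(a-1)^{2k-r}$.

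## 3. Conclusions and future work

For fixed $k$, no evaluation function that returns the size of a clique can guarantee to estimate the kBVC optimum within a factor $(\log\nu)^{k-\varepsilon}$, for any $\varepsilon>0$. This holds even with unlimited computation. Two greedy passes already achieve $O(\log^k\nu)$. For 1CBVC the worst-case loss of the best clique is $\Theta(\sqrt\rho)$, and for kCBVC with $k\ge2$ it is not bounded by any function of $\rho$.

A substantially better guarantee therefore needs a different kind of lower bound. The fractional Set Cover bound is one candidate. It is always within a factor $O(k\log L)$ of the optimum (Lovász, 1975), whereas for fixed $k$ the best clique can lose a factor $\Omega(L^k/\log^2L)$. These are asymptotic worst-case statements, and our constants are too large to say anything about the fingerprints of length 26 and 27 used by Cai et al. (2005).

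We have not determined $f_{k,k}(\nu)$ up to a constant factor. The factor $(\log\log\nu)^2$ between our bounds is open even for $k=1$.
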